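# A Dichotomy for Majority-based Query Answering under Separable Rewritable Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majority-based semantics accepts a query when more than half of the repairs of the data entail it. We classify its data complexity for all constant-free ontologies that are *rewritable* (each query depends on boundedly many assertions) and *separable* (unions of consistent datasets without common constants are consistent). Either majority inference is first-order rewritable for every conjunctive query, or it is PP-complete for some conjunctive query. The first case holds exactly when the ontology is *anchored*, a condition that can be decided from its conflicts. Thus, for such an ontology that is anchored and admits several repairs, majority inference is first-order rewritable while the standard AR semantics is coNP-hard. For DL-Lite$_R$, we also classify majority inference over cardinality-based repairs.

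## 1 Introduction

We consider Ontology-Based Data Access when the data contradict the ontology. Queries are then evaluated over *repairs*, the maximal consistent subsets of the data. The standard AR semantics requires a query to follow from all repairs (Arenas, Bertossi, and Chomicki 1999; Lembo et al. 2010). It is coNP-hard in data complexity already for one disjointness axiom (Bienvenu 2012).

Baget et al. (2016a) described a semantics as a modifier combined with an inference strategy, and proposed *majority-based* inference as a more productive alternative to AR. They later showed that it is PP-complete in the worst case over rewritable ontologies (Baget et al. 2016b). This suggests that the extra productivity must be paid for. It leaves open which ontologies actually allow majority inference to be used.

The main contribution of this paper is a complete answer for constant-free, separable and rewritable ontologies. This class includes DL-Lite$_R$, DL-Lite$_F$, finite unification sets of existential rules with connected rule and constraint bodies, and connected denial constraints. Majority inference is either first-order rewritable for all queries or PP-complete for some query. The frontier is the same for every rational threshold strictly between 0 and 1. The lower bound does not need rewritability and applies to any separable constant-free first-order ontology. We also examine the other modifiers of the framework, and obtain for DL-Lite$_R$ a second dichotomy, for cardinality-based repairs.

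As in Lutz and Wolter (2017), we classify ontologies and quantify over all queries. The dichotomies of Maslowski and Wijsen (2013) and Calautti et al. (2022) address a different problem, exact counting of repairs for self-join-free queries under keys and functional dependencies. Our upper bound builds on the discovery by Akmal and Williams (2021) that MAJORITY-$k$SAT is tractable, and on its refinement by Tantau (2022). What we add is the transfer to repairs, the exact description of the ontologies to which it applies, and hardness for all the others in the class. Full proofs are in the appendix.

## 2 Preliminaries

Predicates have positive arity. There are infinitely many constants, and distinct constants denote distinct elements. An *assertion* is a ground atom, an *ABox* is a finite set of assertions, and a *query* is a Boolean conjunctive query. A *TBox* $\mathcal T$ is a satisfiable finite set of first-order sentences, possibly with equality, without constants or function symbols. The main case is that of *positive axioms* (existential rules) and *negative axioms* (negative constraints), which do not use equality. ABoxes and queries may use predicates that do not occur in $\mathcal T$.

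An ABox $\mathcal A$ is *consistent* if $\mathcal T\cup\mathcal A$ is satisfiable, and it *entails* $q$ if $\mathcal T\cup\mathcal A\models q$. We call two ABoxes *disjoint* if they share no constant. A TBox is:

- *rewritable* if for each query $q$ there is a bound $w$ such that every ABox entailing $q$ has a subset of size at most $w$ entailing $q$;
- *separable* if the union of two disjoint consistent ABoxes is consistent.

Rewritability holds for finite unification sets with negative axioms (Baget et al. 2011), for DL-Lite$_R$ and DL-Lite$_F$ (Calvanese et al. 2007), and for denial constraints. Rules and constraints are separable whenever the relational atoms of each body are connected through shared variables.

A *repair* of $\mathcal A$ is an inclusion-maximal consistent subset. A *conflict* is an inclusion-minimal inconsistent ABox. A rewritable TBox has conflicts of bounded size, as one sees by taking a query over a new predicate.

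The conflicts contained in $\mathcal A$ form a hypergraph on $\mathcal A$, whose connected components are the *components* of $\mathcal A$. A repair of $\mathcal A$ is obtained by choosing a repair of each component independently. The *ambiguity* of $\mathcal A$ is the largest number of repairs of one of its components.

We write $\Pr_{\mathcal A}[q]$ for the fraction of the repairs of $\mathcal A$ that entail $q$. Throughout, $\theta$ is a fixed rational with $0<\theta<1$. We study the problem

$$\mathrm{Maj}_\theta(\mathcal T,q):\quad\text{given }\mathcal A,\text{ is }\Pr\nolimits_{\mathcal A}[q]>\theta\,?$$

It is *FO-rewritable* if some first-order sentence, whose constants are among those of $q$, holds in $\mathcal A$ (viewed as a database) exactly when the answer is yes. Hardness refers to polynomial-time many-one reductions.

We finally recall the modifiers of Baget et al. (2016a). The modifier $\mathsf R$ splits an ABox into its repairs. The modifier $\mathsf C$ replaces each ABox by its closure $Cl(\cdot)$, the assertions over its constants that follow from it by the positive axioms. The modifier $\mathsf M$ keeps the largest ABoxes. Composed from right to left, they yield $\mathsf{R}$, $\mathsf{CR}$, $\mathsf{RC}$, $\mathsf{MR}$, $\mathsf{CMR}$, $\mathsf{MRC}$, $\mathsf{MCR}$ and $\mathsf{MCMR}$. The semantics $\langle\circ,maj\rangle$ accepts $q$ if more than half of the ABoxes produced by $\circ$ entail it. Thus $\langle\mathsf R,maj\rangle$ is $\mathrm{Maj}_{1/2}$, while AR asks whether $\Pr_{\mathcal A}[q]=1$.

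## 3 A Structural Criterion for Majority-based Inference

In this section we show that majority inference is easy when ambiguity is bounded. We then determine the TBoxes that guarantee such a bound.

### 3.1 ABoxes of Bounded Ambiguity

Consider independent random variables, each uniform on at most $d$ values. A *cube* is an assignment of values to at most $w$ of them. A set of cubes *holds* if one of its cubes is satisfied. The following lemma is a multi-valued form of the sunflower arguments of Akmal and Williams (2021) and Tantau (2022).

**Lemma 1.** *There is a computable $N=N(d,w,\theta)$ such that every finite set of cubes holding with probability greater than $\theta$ has a subset of at most $N$ cubes holding with probability greater than $\theta$.*

**Theorem 1** [Rewriting]. *Let $\mathcal T$ be rewritable. For each query $q$ and each $k$, there is a first-order sentence $\varphi$ such that:*

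1. *on every ABox $\mathcal A$, if $\varphi$ holds then $\Pr_{\mathcal A}[q]>\theta$;*
2. *on ABoxes of ambiguity at most $k$, the converse also holds.*

Bounded ambiguity allows arbitrarily large components and exponentially many repairs. The sentence says that some small part of $\mathcal A$ reproduces the repairs of the components it meets, and already provides the required fraction.

### 3.2 Anchored TBoxes

Two assertions $\alpha,\alpha'$ are *interchangeable* if, for every ABox $D$, the ABox $D\cup\{\alpha\}$ is consistent iff $D\cup\{\alpha'\}$ is. We write $\alpha[a/b]$ for the result of replacing all occurrences of $a$ by $b$.

**Definition 1.** A constant $a$ of $\alpha$ is *idle* if $\alpha$ is interchangeable with $\alpha[a/b]$ for some (equivalently, every) constant $b$ not in $\alpha$. The *anchor* of $\alpha$ is the set of its non-idle constants. A TBox is *anchored* if, in every conflict, all assertions have the same anchor.

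**Example 1.** The TBox $\{A\sqsubseteq\neg\exists P\}$ is anchored, since $A(a)$ and $P(a,b)$ both have anchor $\{a\}$. So is $\{P\sqsubseteq\neg S\}$, where $P(a,b)$ and $S(a,b)$ have anchor $\{a,b\}$. Their union is not anchored. Neither is the TBox stating that $P$ is functional, since the conflict $\{P(a,b),P(a,b')\}$ has anchors $\{a,b\}$ and $\{a,b'\}$.

The obstruction to being anchored is a fixed set of assertions that can be made unlikely without being made impossible.

**Definition 2.** A *rare family* is a sequence of ABoxes $\mathcal B_1,\mathcal B_2,\dots$ over the predicates of $\mathcal T$, with a common subset $E$, that has the following properties. If $\varepsilon_n$ is the fraction of the repairs of $\mathcal B_n$ containing $E$, then for some integer $c$ and all $n$,

$$0<\varepsilon_n\le c/n\qquad\text{and}\qquad\varepsilon_{n+1}\ge\varepsilon_n/c.$$

Moreover, $\mathcal B_n$ and $\varepsilon_n$ are computable in time polynomial in $n$.

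**Theorem 2** [Structure]. *For any TBox, the following are equivalent:*

1. *it is anchored;*
2. *there is a bound on the ambiguity of all ABoxes;*
3. *it has no rare family.*

The main step is to construct a rare family for an arbitrary non-anchored TBox. We show that it always suffices to copy a single constant of a well-chosen ABox.

**Proposition 1.** *Given the finite list of the conflicts of a rewritable TBox, up to renaming, one can decide whether it is anchored.*

For finite unification sets, this list is obtained by rewriting the bodies of the negative axioms (König et al. 2015).

## 4 Classification of TBoxes w.r.t. Data Complexity

We first classify majority inference over all repairs, then turn to the other modifiers.

### 4.1 Majority over All Repairs

**Theorem 3** [Dichotomy].

1. *If $\mathcal T$ is rewritable and anchored, then $\mathrm{Maj}_\theta(\mathcal T,q)$ is FO-rewritable for every query $q$.*
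2. *If $\mathcal T$ is separable and not anchored, there is a query $q$ such that $\mathrm{Maj}_\theta(\mathcal T,q)$ is PP-hard and not FO-rewritable. If $\mathcal T$ is also rewritable, this problem is PP-complete.*

*Proof (sketch).* Item 1 combines Theorems 1 and 2. For Item 2, disjoint copies of a conflict act as independent dice, over which a fixed query evaluates any 3-CNF formula. By Lemma 1, dice alone give a tractable problem. Copies of a rare family supply an event whose probability can be adjusted with exponential precision. This turns the fixed threshold $\theta$ into an arbitrary threshold on the number of satisfying assignments. ∎

Separability cannot be dropped. If $\mathcal T$ only says that $A$ has at most one instance, there are linearly many repairs, so majority inference is polynomial. It is not FO-rewritable, since for $\exists x\,(A(x)\wedge B(x))$ it compares two cardinalities.

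For existential rules, rewritability is a necessary condition.

**Corollary 1.** *Let $\mathcal T$ be any separable set of positive and negative axioms. Then $\mathrm{Maj}_\theta(\mathcal T,q)$ is FO-rewritable for all $q$ iff $\mathcal T$ is anchored and rewritable.*

The next statement extends the lower bound of Bienvenu (2012). It shows that the tractable case of Theorem 3 has no counterpart for AR, and that it matters that the majority is strict.

**Proposition 2.** *Let $\mathcal T$ be separable. If it has a conflict of size at least two, AR entailment is coNP-hard for some query. If it has a conflict of size two, deciding $\Pr_{\mathcal A}[q]\ge 1/2$ is coNP-hard for some query.*

### 4.2 Majority with the Other Modifiers

Tractability extends to six of the eight modifiers, and fails for the remaining two unless P = PP.

**Proposition 3.** *Let $\mathcal T$ be an anchored set of positive and negative axioms such that $\mathcal T$ and its positive part are rewritable. For every query, $\langle\circ,maj\rangle$-entailment is:*

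1. *FO-rewritable for $\circ\in\{\mathsf R,\mathsf{CR},\mathsf{RC}\}$;*
2. *in P for $\circ\in\{\mathsf{MR},\mathsf{CMR},\mathsf{MRC}\}$.*

*For $\mathsf{MCR}$ and $\mathsf{MCMR}$, it is PP-hard for some anchored DL-Lite$_R$ TBox and some query.*

For DL-Lite$_R$ we can also locate the frontier for cardinality-based repairs. Roles have the form $P$ or $P^-$, and basic concepts have the form $A$ or $\exists S$. For a satisfiable role $S$, let $\mathrm{dis}(S)$ be the set of satisfiable basic concepts $B$ with $\mathcal T\models\exists S\sqsubseteq\neg B$. For satisfiable roles, write $S\bowtie S'$ if

$$\mathcal T\models S\sqsubseteq\neg S',\qquad \exists S'\notin\mathrm{dis}(S),\qquad \exists S'^-\notin\mathrm{dis}(S^-).$$

The following conditions can be checked in polynomial time:

- **(H1)** some satisfiable $S$ has $\mathrm{dis}(S)\neq\emptyset$ and $\mathrm{dis}(S^-)\neq\emptyset$;
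- **(H2)** there are $S\bowtie S'$ with $\mathrm{dis}(S)\ne\emptyset$;
- **(H3)** there are $S\bowtie S'$ and $B\in\mathrm{dis}(S)$ such that $B\notin\mathrm{dis}(S')$ or $B$ is not atomic.

**Theorem 4** [DL-Lite$_R$]. *Let $\mathcal T$ be a DL-Lite$_R$ TBox.*

1. *For $\mathsf R$ and $\mathsf{CR}$, majority inference is PP-complete for some query if (H1) or (H2) holds. Otherwise it is FO-rewritable for all queries.*
2. *For $\mathsf{MR}$ and $\mathsf{CMR}$, majority inference is PP-complete for some query if (H1) or (H3) holds. Otherwise it is in P for all queries.*

**Example 2.** The TBox $\{P\sqsubseteq\neg S,\ A\sqsubseteq\neg\exists P,\ A\sqsubseteq\neg\exists S\}$ satisfies only (H2). Here, selecting the largest repairs lowers the complexity of majority inference from PP-complete to polynomial.

## 5 Conclusion

For separable rewritable TBoxes, majority inference over repairs is either first-order rewritable for all queries or PP-complete for some query, and the anchors of the conflicts tell which. In the first case it is at least as productive as AR and, as soon as several repairs are possible, avoids the coNP-hardness of AR. In the second case, Theorem 1 still gives sound rewritings that are exact on data of bounded ambiguity.

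The bound provided by Lemma 1 is enormous, so we do not claim that our rewritings are practical. Finding small rewritings remains open, as do a classification of individual TBox–query pairs and the frontier for cardinality-based repairs beyond DL-Lite$_R$.

## Appendix

Consistency is preserved by taking subsets and by injective renaming of constants. Assertions whose predicates occur neither in $\mathcal T$ nor in the query play no role, so we may work over a finite signature. We write $h$ for the number of predicates of $\mathcal T$.

### Section 3: A Structural Criterion for Majority-based Inference

#### Proof of Lemma 1

Let $\Pr[\Phi]>\theta$ and let $g$ be the denominator of $\theta$. A *cover* is a set $\Psi$ of cubes such that each cube of $\Phi$ extends one of $\Psi$, and each cube of $\Psi$ is extended by one of $\Phi$. A cover satisfies $\Pr[\Psi]\ge\Pr[\Phi]>\theta$. If $|\Psi|=m$, then $\Pr[\Psi]$ has denominator at most $d^{wm}$. Hence

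$$\Pr[\Psi]\ge\theta+\eta(m),\qquad\text{where }\eta(m)=1/(g\,d^{wm}).$$

Let $L(m)$ be the least $L\geq 1$ with $m(1-d^{-w})^L<\eta(m)$. Call $t\in\Psi$ *good* if $t\in\Phi$, or if $t$ has $L(m)$ extensions in $\Phi$ whose sets of additional variables are pairwise disjoint.

Suppose all cubes of $\Psi$ are good. Collect the witnessing cubes into $\Phi'\subseteq\Phi$, so that $|\Phi'|\le mL(m)$. By independence and a union bound, the probability that $\Psi$ holds and $\Phi'$ fails is less than $\eta(m)$. Thus $\Pr[\Phi']>\theta$.

Suppose instead that $t\in\Psi$ is not good. Take a maximal family of extensions of $t$ in $\Phi$ with disjoint sets of additional variables, and let $V$ be the union of these sets. Then $|V|\le wL(m)$, and every extension of $t$ in $\Phi$ assigns a variable of $V$. Replace $t$ by those extensions of $t$ by one variable of $V$ that are extended by a cube of $\Phi$. The result is again a cover.

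Start from the cover consisting of the empty cube, and repeat this step until all cubes are good. Record the vector $(m_0,\dots,m_w)$, where $m_j$ counts the cubes with $j$ variables. A step decreases some $m_j$ by one and increases $m_{j+1}$ by at most $dwL(\sum_i m_i)$.

All sequences of vectors that start from $(1,0,\dots,0)$ and obey this rule form a finitely branching tree, independent of $\Phi$. Its branches decrease lexicographically, so it is finite by König's lemma and can be computed. Take for $N$ the maximum of $mL(m)$ over its nodes, where $m=\sum_i m_i$. ∎

#### Proof of Theorem 1

Let $r$ bound the size of conflicts, and let $w$ be the rewritability bound for $q$.

*Twins.* Two assertions of $\mathcal A$ are *twins* if they belong to the same repairs. A subset of $\mathcal A$ is consistent iff it lies in a repair, so its consistency depends only on the twin classes it meets. In particular, a conflict has no two distinct twins, and replacing one of its members by a twin gives a conflict.

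Moreover, $\alpha$ and $\beta$ are twins iff, for each $D\subseteq\mathcal A$ with $|D|<r$, the sets $D\cup\{\alpha\}$ and $D\cup\{\beta\}$ are both consistent or both inconsistent. Indeed, if a repair $R$ contains $\alpha$ but not $\beta$, there is a conflict $D\cup\{\beta\}$ with $D\subseteq R$, and this $D$ distinguishes them. There are finitely many ABoxes of size at most $r$ up to renaming, so being twins is first-order definable.

*Saturated sets.* Call $\mathcal S\subseteq\mathcal A$ *saturated* if, for every conflict in $\mathcal A$ that meets $\mathcal S$, each member of the conflict has a twin in $\mathcal S$. The set $\mathcal S^+$ of twins of members of $\mathcal S$ is then a union of components. To see this, take a conflict meeting $\mathcal S^+$ and replace one member by its twin in $\mathcal S$.

The repairs of $\mathcal S^+$ and those of $\mathcal S$ both correspond bijectively to the maximal consistent sets of twin classes met by $\mathcal S$. Hence, if $R$ is a uniformly random repair of $\mathcal A$, then $R\cap\mathcal S$ is a uniformly random repair of $\mathcal S$. It follows that $\Pr_{\mathcal A}[q]\ge\Pr_{\mathcal S}[q]$.

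*The sentence.* Let $N=N(k,w,\theta)$. Let $\varphi$ state that some saturated $\mathcal S$ with $|\mathcal S|\le Nw(1+2^k)$ satisfies $\Pr_{\mathcal S}[q]>\theta$. This is first-order, because $\Pr_{\mathcal S}[q]$ is invariant under renamings that fix the constants of $q$. Item 1 follows.

For Item 2, view each component as a variable whose value is its chosen repair. The event that $R$ contains a given set of at most $w$ assertions is a union of cubes. Taking all such sets that entail $q$, we get a set of cubes that holds exactly when $R$ entails $q$.

If $\Pr_{\mathcal A}[q]>\theta$, Lemma 1 gives at most $N$ of these sets of assertions such that $R$ contains one of them with probability greater than $\theta$. Let $\mathcal S$ be their union, together with one representative of each twin class in each component they meet. A component meets at most $2^k$ classes. So $\mathcal S$ has the required size, is saturated, and satisfies $\Pr_{\mathcal S}[q]>\theta$. ∎

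#### Proof of Theorem 2

**(1) implies (2).** All assertions of a component have the same anchor $K$. Two assertions with anchor $K$ that differ by a renaming fixing $K$ pointwise are interchangeable: replacing their idle constants one at a time by new constants turns both into the same assertion.

Interchangeable assertions of an ABox are twins, as one sees by taking a repair for $D$. So if $\ell$ is the largest arity in $\mathcal T$, a component over the predicates of $\mathcal T$ meets at most $\kappa=h(2\ell)^\ell$ twin classes. It therefore has at most $2^\kappa$ repairs. Note also that conflicts have size at most $\kappa$.

**(2) implies (3).** If ambiguity is at most $k$, a consistent set $E$ lies in a fraction at least $k^{-|E|}$ of the repairs of any ABox containing it.

**(3) implies (1).** We assume that $\mathcal T$ is not anchored and construct a rare family.

Given an ABox $\mathcal B$ and a constant $a$, let $G$ be the set of assertions of $\mathcal B$ containing $a$, and let $F=\mathcal B\setminus G$. Put $a_1=a$ and take new constants $a_2,a_3,\dots$ For $Y\subseteq F$ and $X_1,\dots,X_n\subseteq G$, write

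$$[Y;X_1,\dots,X_n]=Y\cup X_1[a/a_1]\cup\dots\cup X_n[a/a_n].$$

The *blow-ups* of $\mathcal B$ at $a$ are the ABoxes $\mathcal B_n=[F;G,\dots,G]$, with $n$ copies of $G$.

**Step 1.** *There are $\mathcal B$, $a$ and a consistent $E\subseteq\mathcal B$ such that $\varepsilon_n=O(1/n)$.* Consistency of $E$ ensures that $\varepsilon_n>0$.

*Case A: some consistent $\mathcal B$ has an inconsistent blow-up $\mathcal B_t$.* Take $E=\mathcal B$. The $n$ events $F\cup G[a/a_i]\subseteq R$ are equally likely, and fewer than $t$ of them hold together. Hence $\varepsilon_n\le t/n$.

From now on, assume that all blow-ups of consistent ABoxes are consistent. Blowing up $a_1,\dots,a_n$ in turn, taking a subset and renaming gives the following.

> (∗) If $[Y;X_1,\dots,X_n]$ is consistent and each $X'_j$ is contained in some $X_i$, then $[Y;X'_1,\dots,X'_m]$ is consistent.

We also use a lower bound on the number of repairs.

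> (†) Let $\alpha\in G$. If $[Y;G]$ is inconsistent and $[Y;G\setminus\{\alpha\},\{\alpha\}]$ is consistent, then $\mathcal B_n$ has at least $2^n$ repairs.

Indeed, choosing each $X_i$ among $G\setminus\{\alpha\}$ and $\{\alpha\}$ gives $2^n$ sets $[Y;X_1,\dots,X_n]$, all consistent by (∗). The union of any two is inconsistent, so they extend to distinct repairs.

Say that $a$ *ties* $\alpha$ to a conflict $C\ni\alpha$ if $(C\setminus\{\alpha\})\cup\{\alpha[a/a']\}$ is consistent for a new constant $a'$.

*Case B: some constant $a$ ties an assertion to a conflict $\mathcal B$ that has an assertion without $a$.* Then $F\neq\emptyset$, so $E=G$ is consistent. A repair of $\mathcal B_n$ containing $G$ misses some $f\in F$. By (∗), $\mathcal B_n\setminus\{f\}$ is consistent, so it is that repair. Applying (†) with $Y=F$ gives $\varepsilon_n\le|F|/2^n$.

*Case C: neither of the previous cases applies.* Then the following holds.

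> (∗∗) If a conflict has an assertion without $a$, replacing $a$ by a new constant in one of its assertions gives a conflict.

The resulting set is inconsistent because Case B fails, and its proper subsets are consistent by (∗).

Since $\mathcal T$ is not anchored, some conflict contains assertions $\alpha,\beta$ such that a constant $a$ is in the anchor of $\alpha$ but not of $\beta$. If $a$ occurs in $\beta$, it is idle there, so replacing it in $\beta$ by a new constant gives a conflict. We may thus assume that $a$ does not occur in $\beta$. Apply (∗∗) to $\alpha$, then exchange the names of $a$ and the new constant. We obtain a conflict $F\cup\{\alpha\}$ such that $a$ does not occur in $F$.

Since $a$ is not idle in $\alpha$, there are an ABox $D$ and a constant $b$ not in $\alpha$ such that $D\cup\{\alpha\}$ is inconsistent and $D\cup\{\alpha[a/b]\}$ is consistent (exchange $a$ and $b$ in $D$ if necessary). Blowing up the latter ABox at $b$ shows that $D\cup\{\alpha[a/a']\}$ is consistent for a new $a'$.

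Take a conflict $G\subseteq D\cup\{\alpha\}$. It contains $\alpha$, and $a$ ties $\alpha$ to it. As Case B fails, every assertion of $G$ contains $a$. Let $\mathcal B=F\cup G$ and $E=F$. By (†) with $Y=\emptyset$, the blow-up $\mathcal B_n$ has at least $2^n$ repairs.

Consider a repair $[F;X_1,\dots,X_n]$ containing $F$, and put $Z=\bigcup_iX_i$. As $F\cup\{\alpha\}$ is a conflict, $\alpha\notin Z$. So $Z$ is a proper subset of $G$, and is consistent.

We claim that $F\cup Z$ is consistent. Otherwise it contains a conflict $Y\cup\{\gamma_1,\dots,\gamma_m\}$ with $\emptyset\neq Y\subseteq F$ and all $\gamma_j\in Z$. Repeated use of (∗∗) shows that $[Y;\{\gamma_1\},\dots,\{\gamma_m\}]$ is inconsistent. But each $\gamma_j$ lies in some $X_i$, so this set is consistent by (∗), a contradiction.

By the claim and (∗), $[F;Z,\dots,Z]$ is consistent. Maximality of the repair forces $X_i=Z$ for all $i$. Thus at most $2^{|G|}$ repairs contain $F$, and $\varepsilon_n\le2^{|G|-n}$.

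**Step 2.** *The blow-ups satisfy the remaining conditions of Definition 2.*

Consistency of $[Y;X_1,\dots,X_n]$ depends only on $Y$ and on the counts $n_X=|\{i:X_i=X\}|$ for $X\subseteq G$. For each $Y$, the inconsistent count vectors form an upward closed set, which has finitely many minimal elements by Dickson's lemma. So for some $t$, consistency depends only on $Y$ and the counts truncated at $t$.

Adding an assertion either changes $Y$ or moves one unit between two counts. Hence being a repair of $\mathcal B_n$ depends only on $Y$ and the counts truncated at $t+1$. It is therefore given by a fixed finite table.

The number $\nu_n$ of repairs is thus a sum of multinomial coefficients over polynomially many count vectors. So is the number $e_n$ of repairs containing $E$, after splitting according to $X_1$. This computes $\varepsilon_n=e_n/\nu_n$ in polynomial time.

Distinct repairs of $\mathcal B_n$ extend to distinct repairs of $\mathcal B_{n+1}$, so $e_{n+1}\ge e_n$. Put $u=2^{|G|}(t+2)$ and let $n\ge u$. In a repair of $\mathcal B_{n+1}$, some set occurs at least $t+2$ times among $X_1,\dots,X_u$. Deleting one such occurrence and renumbering gives a repair of $\mathcal B_n$. The original repair can be recovered from the deleted set and its position, so $\nu_{n+1}\le u2^{|G|}\nu_n$.

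Hence $\varepsilon_{n+1}\ge\varepsilon_n/c$ for a constant $c$. We enlarge $c$ to cover the cases $n<u$ and the bound of Step 1. ∎

#### Proof of Proposition 1

Suppose $D\cup\{\alpha\}$ is inconsistent and $D\cup\{\alpha'\}$ is consistent. Take a conflict $C\subseteq D\cup\{\alpha\}$. Then $C\setminus\{\alpha\}$ also distinguishes $\alpha$ from $\alpha'$. Interchangeability can therefore be tested on the finitely many $D$ smaller than the largest conflict, up to renamings fixing the constants of $\alpha$ and $\alpha'$. We compute the anchors and compare them in each listed conflict. ∎

### Section 4: Classification of TBoxes w.r.t. Data Complexity

#### Proof of Theorem 3

Item 1 follows from Theorems 1 and 2. We prove Item 2.

**Membership.** Deciding whether a sum of exponentially many polynomial-time computable integers is positive is in PP (Fenner, Fortnow, and Kurtz 1994). For a rewritable TBox, entailment and being a repair are decidable in polynomial time. Write $\theta=g'/g$. Give a repair weight $g-g'$ if it entails $q$, and $-g'$ otherwise. The total weight is positive iff $\Pr_{\mathcal A}[q]>\theta$.

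**Encoding by a fixed query.** A *pattern* of an ABox $\mathcal A$ over the predicates of $\mathcal T$ is a subset whose assertions are individually consistent. A set $\Phi$ of patterns *holds* in a repair if the repair contains one of them. Fix a bound $w$ on the size of patterns.

Let $p$ range over the predicates of $\mathcal T$ that have a consistent assertion. Using new binary predicates $L_{p,i,j}$, define

$$q_w=\exists z\,\exists\bar x\ \bigwedge_p\bigwedge_{i=1}^w\Big(p(\bar x_{p,i})\wedge\bigwedge_{j=1}^{\mathrm{arity}(p)}L_{p,i,j}(z,x_{p,i,j})\Big).$$

For each pattern $X\in\Phi$, take a new constant $c_X$. For each $p$, list the $p$-assertions of $X$, and pad the list to length $w$ with consistent $p$-assertions, each over its own new constants. Let $\mathcal A'$ consist of $\mathcal A$, the padding, and all assertions $L_{p,i,j}(c_X,b)$ where $b$ is the $j$-th argument of the $i$-th entry of this list.

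By separability, the added assertions are in no conflict. So the repairs $R'$ of $\mathcal A'$ are the repairs $R$ of $\mathcal A$ extended by all added assertions. If $\Phi$ holds in $R$, then $R'$ entails $q_w$.

Conversely, suppose $R'$ entails $q_w$. Take a model of $\mathcal T\cup R'$ in which the $L_{p,i,j}$ contain only the listed pairs. A match of $q_w$ sends $z$ to some $c_X$, so $X$ is true in this model. Then $R\cup X$ is consistent, and $X\subseteq R$ by maximality. Hence $\Pr_{\mathcal A'}[q_w]=\Pr[\Phi]$.

It now suffices to construct ABoxes with patterns of bounded size. All copies of ABoxes used below are pairwise disjoint, so their repairs are independent by separability.

**Dice.** Since $\mathcal T$ is not anchored, it has a conflict $C=\{\gamma_1,\dots,\gamma_s\}$ with $s\ge2$. A *die* is a copy of $C$. It *shows $i$* if its repair is $C\setminus\{\gamma_i\}$. This event has probability $1/s$ and is expressed by the pattern $C\setminus\{\gamma_i\}$. The pattern $\{\gamma_1\}$ expresses that the die does not show 1.

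Let $\psi$ be a 3-CNF formula with $v$ variables and $\#\psi$ models. Take one die per variable, reading 1 and 2 as true and false. Let $\Psi$ consist of the patterns saying that a die shows a given value above 2, or that a given clause is falsified. These patterns have size at most $3s$, and

$$\Pr[\Psi\text{ fails}]=\#\psi/s^v.\tag{1}$$

**Adjusting a probability.** Take a rare family $(\mathcal B_n)$ with its set $E$ and constant $c$, as given by Theorem 2.

*Claim. Fix rationals $0<\tau_0\le\tau_1<1$. Given a rational $\tau\in[\tau_0,\tau_1]$ and an integer $m\ge1$ in unary, one can construct in polynomial time an ABox and a set $W$ of patterns of size at most $|E|+1$ such that $Q=\Pr[W\text{ fails}]$ satisfies*

$$Q\le\tau<(1+2^{-m})\,Q.$$

Adding a copy of $\mathcal B_i$, with its copy of $E$ as a pattern, multiplies $Q$ by $1-\varepsilon_i$. Let $n=\max(2c,\lceil csm/(1-\tau_1)\rceil)$. Start with $sm$ copies of $\mathcal B_n$, called *reserve* copies. Then $Q\ge1-sm\varepsilon_n\ge\tau$.

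For $i=2c,\dots,n$ in turn, add copies of $\mathcal B_i$ as long as $Q$ remains at least $\tau$. After stage $i$ we have $Q(1-\varepsilon_i)<\tau\le Q$. The first stage adds a bounded number of copies, because $\tau\ge\tau_0$. Each later stage adds fewer than $2c$ copies, because $\varepsilon_i\le1/2$ gives

$$(1-\varepsilon_{i+1})^{2c}\le e^{-2\varepsilon_i}\le1-\varepsilon_i.$$

Add one more copy of $\mathcal B_n$. With $\rho=\varepsilon_n/(1-\varepsilon_n)\le1$, we now have $Q\le\tau\le Q(1+\rho)$.

To *weaken* a reserve copy at level $k$, add $k$ new dice and replace its pattern $E$ by the $k$ patterns $E\cup\{\gamma_1\}$, one for each die. Its failure probability becomes $1-\varepsilon_n+\varepsilon_ns^{-k}$. So $Q$ is multiplied by $1+\rho s^{-k}$.

For $k=1,\dots,m$ in turn, weaken unused reserve copies at level $k$ as long as $Q$ remains at most $\tau$. Stage $k$ starts with $\tau\le Q(1+\rho s^{1-k})$. Since $(1+\rho s^{-k})^{s+1}>1+\rho s^{1-k}$, it uses at most $s$ copies, so the reserve suffices. It ends with $Q\le\tau<Q(1+\rho s^{-k})$. For $k=m$, this implies the required inequalities. All numbers involved are rationals of polynomial length, which proves the claim.

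**The reduction.** Given a 3-CNF formula $\psi$ and an integer $1\le u\le2^v$, deciding $\#\psi\ge u$ is PP-complete (Simon 1975; see Akmal and Williams 2021, Section 1). As PP is closed under complement, so is deciding $\#\psi<u$.

Fix $j$ with $\delta=s^{-j}\le\theta/2$. Add $j$ dice, and extend every pattern of $\Psi$ by the condition that they all show 1. By (1), the resulting set $\Psi'$ fails with probability $f(\#\psi)$, where

$$f(x)=1-\delta+\delta x/s^v.$$

Put $\tau=(1-\theta)/f(u-\tfrac12)$. This number lies in the fixed interval $[1-\theta,\ (1-\theta)/(1-\theta/2)]$, which is contained in $(0,1)$. Choose $m=O(v)$ with $2^{-m}\le\delta/(2s^v)$, so that $f(u)\ge(1+2^{-m})f(u-\tfrac12)$.

Apply the claim and let $\Phi=\Psi'\cup W$. Then $\Phi$ fails with probability $f(\#\psi)\,Q$.

- If $\#\psi<u$, then $f(\#\psi)\,Q<f(u-\frac12)\,\tau=1-\theta$.
- If $\#\psi\ge u$, then $f(\#\psi)\,Q>f(u)\,\tau/(1+2^{-m})\ge1-\theta$.

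Thus $\Pr[\Phi]>\theta$ iff $\#\psi<u$. All patterns have size at most $w=\max((j+3)s,|E|+1)$, which depends only on $\mathcal T$ and $\theta$. So $\mathrm{Maj}_\theta(\mathcal T,q_w)$ is PP-hard.

**No first-order rewriting.** Suppose there is a rewriting of quantifier rank at most $\ell$, with $\ell\geq1$. Choose $n$ with $\ell\varepsilon_n\le\theta$. Encode $k$ copies of $\mathcal B_n$, each with its pattern $E$. The result is a disjoint union of $k$ copies of one ABox, in which $q_w$ has probability $1-(1-\varepsilon_n)^k$.

This probability is at most $\theta$ for $k=\ell$ and exceeds $\theta$ for large $k$. But the $\ell$-round Ehrenfeucht–Fraïssé game does not distinguish these unions for $k\ge\ell$, a contradiction. ∎

**Remark.** The reduction also applies when only some repairs are selected. It needs the selected repairs of the disjoint parts to combine independently, a die whose repairs are all selected, and a rare family with respect to selected repairs.

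#### Proof of Corollary 1

One direction is Theorem 3(1). Conversely, assume FO-rewritability for all queries. By Theorem 3(2), $\mathcal T$ is anchored. Its conflicts then have bounded size, so inconsistency is first-order definable. On consistent ABoxes, $\mathrm{Maj}_\theta$ is ordinary entailment. Hence entailment of each query is first-order definable on all ABoxes.

For a constant-free query, entailment is preserved by homomorphisms of ABoxes. By Rossman (2008), a first-order sentence preserved under homomorphisms of finite structures is equivalent on them to an existential positive sentence. This gives the bound required for rewritability.

For a query with constants, replace each constant $b$ by a variable marked with a new unary predicate $U_b$, and add $U_b(b)$ to the ABox. ∎

#### Proof of Proposition 2

The encoding and the dice need only separability and a conflict of size $s\ge2$. By (1), $\Psi$ holds in all repairs iff $\psi$ is unsatisfiable. If $s=2$, extend each pattern by the condition that one further die shows 1. The probability is then at least $1/2$ iff $\psi$ is unsatisfiable. ∎

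#### Proof of Proposition 3

A repair $R$ of $\mathcal A$ satisfies $Cl(R)\cap\mathcal A=R$, and it entails the same queries as $Cl(R)$. So $\mathsf{CR}$ and $\mathsf R$ give the same majority answers, as do $\mathsf{CMR}$ and $\mathsf{MR}$.

Since the positive part is rewritable, $Cl(\mathcal A)$ is first-order definable from $\mathcal A$. This reduces $\mathsf{RC}$ to $\mathsf R$ and $\mathsf{MRC}$ to $\mathsf{MR}$. Item 1 now follows from Theorem 3.

For Item 2, we show that $\langle\mathsf{MR},maj\rangle$-entailment is in P on ABoxes of bounded ambiguity, for any rewritable TBox. Compute the components and their twin classes. List the boundedly many repairs of each component and keep the largest ones. The largest repairs of $\mathcal A$ are exactly the combinations of these. As in the proof of Theorem 1, entailment of $q$ is expressed by polynomially many cubes. By Lemma 1, it suffices to compute the probability of each subset of at most $N$ cubes.

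For the last statement, take the anchored TBox $\{P\sqsubseteq\neg S,\ P\sqsubseteq P',\ \exists S\sqsubseteq A\}$ and

$$\mathcal B_n=\{P(a,b_i),\ S(a,b_i):1\le i\le n\}.$$

All repairs of $\mathcal B_n$ have size $n$, so $\mathsf{MCR}$ and $\mathsf{MCMR}$ coincide on the ABoxes of the reduction. A repair with $j$ assertions over $S$ has a closure of size $2n$ if $j=0$, and of size $2n-j+1$ otherwise. So $n+1$ repairs are selected, and exactly one contains $S(a,b_1)$.

This gives a rare family, and $\mathcal B_1$ is a die. Closure sizes add over disjoint parts, so the Remark applies. ∎

#### Proof of Theorem 4

As above, it suffices to treat $\mathsf R$ and $\mathsf{MR}$. We identify $P^-(a,b)$ with $P(b,a)$. We say that $A(a)$ *states* $A$ of $a$, and that $S(a,b)$ states $\exists S$ of $a$.

By Calvanese et al. (2007), conflicts have size at most two, and two consistent assertions conflict exactly in the following situations:

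- they state $B$ and $B'$ of the same constant, where $\mathcal T\models B\sqsubseteq\neg B'$;
- they have the form $S(a,b)$ and $S'(a,b)$, where $\mathcal T\models S\sqsubseteq\neg S'$.

Whenever we choose an assertion stating a concept $\exists U$, its other constant is new.

**Hardness for $\mathsf R$.** Let $S$ witness (H1) or (H2), and let $\beta$ state a member of $\mathrm{dis}(S)$ of $a$. Then $\{\beta,S(a,b)\}$ is a conflict, and $b$ does not occur in $\beta$.

Under (H1), let $y$ state a member of $\mathrm{dis}(S^-)$ of $b$. Under (H2), let $y=S'(a,b)$. In both cases $y$ conflicts with $S(a,b)$, but not with $S(a,b')$ for a new $b'$. So $b$ is in the anchor of $S(a,b)$. Hence $\mathcal T$ is not anchored, and Theorem 3 applies.

**Hardness for $\mathsf{MR}$.** Let $S$ witness (H1) or (H3). Let $B\in\mathrm{dis}(S)$, chosen as in (H3) in the second case. Put $x_i=S(a,b_i)$, and define $y_i$ from $b_i$ as $y$ was defined from $b$. Among these assertions, the only conflicts are the pairs $\{x_i,y_i\}$.

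Suppose we are in case (H1), or in case (H3) with $B\notin\mathrm{dis}(S')$. Let $\beta$ state $B$ of $a$, and take

$$\mathcal B_n=\{\beta,\ x_0,\dots,x_n,\ y_1,\dots,y_n\}.$$

Here $\beta$ conflicts with all $x_i$ and with no $y_i$. The largest repairs have size $n+1$. One contains $\beta$ and $2^n$ do not.

In the remaining case, $B=\exists U$ belongs to both $\mathrm{dis}(S)$ and $\mathrm{dis}(S')$. Take

$$\mathcal B_n=\{U(a,c_i),\ x_i,\ y_i:1\le i\le n\}.$$

Each $U(a,c_i)$ conflicts with all $x_j$ and $y_j$. The largest repairs have size $n$. One contains $U(a,c_1)$ and $2^n$ do not.

In both cases we have a rare family with $\varepsilon_n=1/(2^n+1)$. Any conflict of size two is a die, so the Remark gives PP-hardness.

**Membership for $\mathsf{MR}$.** Let $K=2^{|\mathcal A|}+1$. Give each consistent $X\subseteq\mathcal A$ the weight $(K-1)K^{2|X|}$ if it entails $q$, and $-(K+1)K^{2|X|}$ otherwise.

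Suppose the largest repairs have size $\ell$, that $n_+$ of them entail $q$, and that $n_-$ do not. Together they contribute

$$K^{2\ell}\big(K(n_+-n_-)-(n_++n_-)\big).$$

Since $1\le n_++n_-<K$, this is at least $K^{2\ell}$ if $n_+>n_-$, and at most $-K^{2\ell}$ otherwise. The smaller sets contribute less than $K^{2\ell}$ in absolute value. So the total weight is positive iff $n_+>n_-$, which gives membership in PP.

**Tractable cases.** Assume that (H1) and (H3) fail. Discard the inconsistent assertions and consider the graph of conflicts. Call $S(a,b)$ with $a\ne b$ *paired* if $S\bowtie S'$ for some $S'$. A *cluster* is a connected component of the subgraph on paired assertions.

The relation $\bowtie$ is symmetric and is preserved by inverting both roles. As (H3) fails, $S\bowtie S'$ implies that $\mathrm{dis}(S)=\mathrm{dis}(S')$ and $\mathrm{dis}(S^-)=\mathrm{dis}(S'^-)$, and that these sets contain only atomic concepts. Hence a cluster uses only two constants and has at most $2h$ members. All its members have the same neighbours outside the cluster, and these are concept assertions. As (H1) fails, these neighbours concern a single constant.

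Every unpaired assertion that is in a conflict has a *site* $a$: it has the form $A(a)$, or $P(a,a)$, or $S(a,b)$ with $b\neq a$ and $\mathrm{dis}(S)\ne\emptyset$. The site is unique because (H1) fails, and conflicting unpaired assertions have the same site. Assertions of the third form with the same $S$ and $a$ have the same neighbours. So the assertions with a given site form at most $3h$ twin classes.

Note that (H3) implies (H2). If (H1) and (H2) both fail, the above applies and clusters have no outside neighbours. Ambiguity is then bounded, and Theorem 1 completes Item 1.

For Item 2, suppose $A(a)$ is adjacent to more than $h$ clusters. A repair containing $A(a)$ meets none of them. Remove from this repair its at most $h$ concept assertions on $a$ over the predicates of $\mathcal T$, and add one member of each of these clusters. The result is consistent and larger. So $A(a)$ belongs to no largest repair.

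Deleting all such assertions therefore leaves the largest repairs unchanged. Each remaining component is a single assertion, a cluster, or a set of assertions with one site together with at most $h^2$ clusters. The remaining ABox has bounded ambiguity, so the algorithm in the proof of Proposition 3 applies. ∎
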